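\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\M}{\mathcal M}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Worst-Case Transients for Inertial Manifold Neural Operators\\
at and beyond the Threshold of Flow-Normal Hyperbolicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
The Inertial Manifold Neural Operator (IMNO) of Xie and Rowley predicts the solution of a dissipative PDE as the sum of an autonomous finite-dimensional manifold component and a residual that is meant to die out. Its theory assumes flow-normal hyperbolicity: the rate $\mu$ at which the inertial manifold attracts must exceed the rate $\gamma$ at which trajectories on it separate backward in time. We determine how much survives without this inequality, for $m$-dimensional inertial manifolds that are invariant Lipschitz graphs. Let $\tau$ be the earliest time from which the manifold component alone can be accurate up to a horizon $T$, uniformly on a compact set of initial data. With $km+1$ latent variables,
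\[
\tau\le \mu^{-1}\log^{(k)}T+C\quad\text{if }\gamma=\mu,
\qquad
\tau\le (1-\mu/\gamma)^k\,T+C\quad\text{if }\gamma>\mu,
\]
where $\log^{(k)}$ is the $k$-fold iterated logarithm. For $m\ge 3k+5$ both bounds are sharp, including their leading constants. We construct smooth shift-equivariant parabolic systems on the circle that come arbitrarily close to these constants, for every continuous encoder. For the systems with $\gamma=\mu$ and $m\ge4$, a transient bounded independently of $T$ costs $\Theta(\log^*T)$ latent variables, and no inertial manifold of any dimension has a continuous asymptotic phase.

\section{Introduction}

Many dissipative partial differential equations have an inertial manifold, a finite-dimensional invariant manifold that every solution approaches exponentially fast \cite{FST}. For prediction one needs more, namely that each solution follows one particular trajectory on the manifold \cite{FSTi}. Robinson \cite{Rob} showed that this holds under \emph{flow-normal hyperbolicity}, which asks that the backward separation rate $\gamma$ on the manifold be smaller than the attraction rate $\mu$.

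Xie and Rowley \cite{XR} turned this picture into a neural operator. Their IMNO encodes the initial condition once, evolves the resulting vector $h\in\R^{d_h}$ by a closed rule, and decodes it into a manifold component. A Fourier neural operator evolves the residual. For a flow-normally hyperbolic inertial manifold of dimension $m$ with a continuous asymptotic phase, they prove that $d_h=2m+1$ suffices to approximate both components over one time step. They also suggest two extensions. One is to stop evaluating the residual operator once the residual has decayed. The other is to counter drift by re-encoding the state from time to time.

Is the inertial manifold itself enough for this design, or is the inequality $\gamma<\mu$ essential? Robinson gave an example in which tracking fails without the inequality \cite{Rob}. That does not settle the question for a learned model, whose latent space need not parameterize the given manifold and can simply be made larger.

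We answer the question by estimating the \emph{switch-off time}: the earliest time from which the residual can be dropped with the prediction remaining accurate up to a horizon $T$. There are three regimes, shown in Table~\ref{tab}. The first is essentially classical, and the other two are the subject of this paper.

\begin{table}[h]
\centering
\caption{Leading term of the worst-case switch-off time with $d_h=km+1$, for inertial manifolds that are invariant Lipschitz graphs. The upper bounds hold for all $m$. The matching lower bounds in the last two rows hold for $m\ge3k+5$, up to a factor arbitrarily close to $1$.}
\label{tab}
\begin{tabular}{lc}
\toprule
Regime & Switch-off time\\
\midrule
$\gamma<\mu$ & $O(1)$\\
$\gamma=\mu$ & $\mu^{-1}\log^{(k)}T$\\
$\gamma>\mu$ & $(1-\mu/\gamma)^k\,T$\\
\bottomrule
\end{tabular}
\end{table}

At the threshold, each block of $m$ latent variables buys one more logarithm. For the latent dimension $2m+1$ of \cite{XR} and $m\ge11$, the worst-case switch-off time is therefore of order $\log\log T$. For every $m\ge4$ there are systems at the threshold for which no fixed latent dimension keeps it bounded. The dimension they require grows like $\log^*T$, the inverse of the tower function.

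Several earlier ideas enter the proofs. The upper bound uses the backward construction of tracking trajectories from \cite{Rob}. It also uses the idea of Langa and Robinson \cite{LR} of following a solution by jumping between trajectories on an attracting set, and it counts the jumps. The lower bound ends with the Borsuk--Ulam theorem, a standard tool against continuous encoders \cite{DHM,FMZ,KS}. The main work is to build an equation in which arbitrarily many independent coordinates of the initial condition reappear at late times, as soon as the upper bound permits. For this we shift Fourier modes along the spectrum. That mechanism was used by Eden, Kalantarov and Zelik \cite{EKZ} for abstract parabolic equations, and by Kostianko and Zelik \cite{KZ} for reaction--diffusion--advection systems on the circle. Their equations have no inertial manifold. Ours have one, and it is a linear subspace with prescribed rates $\mu$ and $\gamma$. Its attraction property comes from large diffusion, as in \cite{CHS}.

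Section~2 fixes the setting. Section~3 states the bounds and their consequences. Section~4 constructs the extremal systems, and Section~5 concludes. The proofs are in the appendix.

\section{Background}

\subsection{Problem Setting}

Let $\T=\R/2\pi\mathbb Z$ and $H=H^s(\T^d;\R^c)$, with norm $\|u\|_H^2=\sum_j(1+|j|^2)^s|\widehat u_j|^2$, where $\widehat u_0$ is the mean of $u$. Fix a time step $\Delta t>0$ and put $t_n=n\Delta t$. We call a PDE \emph{dissipative} if it generates a semigroup $S(t)$ on $H$ with a bounded absorbing set, the orbit of each bounded set is bounded, and $\mathcal G=S(\Delta t)$ is Lipschitz on bounded sets. Initial conditions range over a compact set $K\subset H$.

We write $\log_+t=\log\max\{1,t\}$ and let $\log^{(k)}$ be the $k$-fold iterate of $\log_+$. Finally, $\log^*T$ is the least $k\ge1$ with $\log^{(k)}T\le1$.

\subsection{Inertial Manifolds and Flow-Normal Hyperbolicity}

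\begin{definition}[Inertial manifold with rates]\label{def:im}
Let $\mu>0$ and $\gamma\ge0$. A set $\M\subset H$ is a \emph{$(\mu,\gamma)$-inertial manifold} of dimension $m$ if:
\begin{enumerate}
\item $\M=\{h+\phi(h):h\in PH\}$, where $P$ is a bounded projection of rank $m$ and $\phi:PH\to(I-P)H$ is Lipschitz;
\item $S(t)\M=\M$ for all $t\ge0$;
\item for each bounded $B\subset H$ there is $C_B$ with $\dist(S(t)u,\M)\le C_Be^{-\mu t}$ for $u\in B$, $t\ge0$;
\item there is $C$ with $\|v_1-v_2\|_H\le Ce^{\gamma t}\|S(t)v_1-S(t)v_2\|_H$ for $v_1,v_2\in\M$, $t\ge0$.
\end{enumerate}
It is \emph{flow-normally hyperbolic} if $\gamma<\mu$.
\end{definition}

Conditions 3 and 4 are the two estimates in \cite[Definition~3]{XR}. Conditions 1 and 2 hold for the manifolds produced by the usual spectral gap construction. An \emph{asymptotic phase map} is a map $\Pi:H\to\M$ such that $\|S(t)u-S(t)\Pi(u)\|_H\to0$ exponentially for every $u$.

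\subsection{The Manifold Branch of IMNO}

The manifold component of IMNO receives no feedback from the residual. It has the form
\begin{equation}\label{eq:latent}
u^M_n(u)=D\bigl(F^n(E(u))\bigr),\qquad
E:K\to\R^{d_h},\quad F:\R^{d_h}\to\R^{d_h},\quad D:\R^{d_h}\to H .
\end{equation}
We call any such triple with $E$ continuous a \emph{latent model} of dimension $d_h$. It is an \emph{IMNO manifold branch} if it belongs to the class of \cite[Appendix~A.1]{XR}. In that class, $E$ is a multilayer perceptron (MLP) applied to finitely many Fourier coefficients, $F(h)=h+\Delta t\,f(h)$ for an MLP $f$, and $D$ is an MLP followed by band-limited Fourier synthesis. As in \cite{XR}, the activation is one for which MLPs are dense in the continuous functions on compact sets.

\begin{definition}[Switch-off time]
A latent model is \emph{$\varepsilon$-accurate on $[\tau,T]$} if
\[
\|u^M_n(u)-S(t_n)u\|_H\le\varepsilon\qquad\text{for all }u\in K\text{ and all }t_n\in[\tau,T].
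\]
The \emph{switch-off time} $\tau_\varepsilon(d_h,T)$ is the infimum of the $\tau\ge0$ for which some latent model of dimension $d_h$ has this property.
\end{definition}

The model may depend on $T$. The mismatch in this definition is the one penalized at late times by the auxiliary term of the IMNO loss \cite[Section~3.3]{XR}, here measured in the worst case over $K$.

\section{Sharp Bounds on the Switch-Off Time}

\subsection{Upper Bounds}

Without flow-normal hyperbolicity, a trajectory on $\M$ still tracks a given solution over a long finite window. A latent state can carry $k$ such trajectories, together with a counter that tells the decoder which one to use.

\begin{theorem}[Upper bounds]\label{thm:upper}
Suppose that a dissipative PDE has a $(\mu,\gamma)$-inertial manifold of dimension $m$. Let $K\subset H$ be compact and $\varepsilon>0$. There is a constant $C$ such that for all $k\ge1$ and $T\ge0$ some IMNO manifold branch of dimension $km+1$ is $\varepsilon$-accurate on $[\tau,T]$, where
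\[
\tau=\begin{cases}
C, & \gamma<\mu,\\
\mu^{-1}\log^{(k)}T+C, & \gamma=\mu,\\
(1-\mu/\gamma)^k\,T+C, & \gamma>\mu .
\end{cases}
\]
\end{theorem}

Appendix~A contains the proof.

\subsection{Lower Bounds}

Our examples are reaction--diffusion--advection systems
\begin{equation}\label{eq:rda}
\partial_tu=\mathsf D\,\partial_x^2u+f_1(u)\,\partial_xu+f_0(u),\qquad x\in\T,
\end{equation}
with $\mathsf D$ a constant positive diagonal matrix and $f_0,f_1$ of class $C^\infty$. They are local and shift-equivariant. For them we take $H=H^1(\T;\R^c)$ and the compact set
\begin{equation}\label{eq:K}
K=\{u:\|u\|_{H^2}\le10\}.
\end{equation}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $m\ge4$, $0<\mu\le\gamma$ and $\eta\in(0,1)$. There are a dissipative system \eqref{eq:rda} and a constant $C$ with the following properties.
\begin{enumerate}
\item The system has a $(\mu,\gamma)$-inertial manifold of dimension $m$, which is a shift-invariant linear subspace.
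\item For $K$ as in \eqref{eq:K} and all $\varepsilon\in(0,1)$, $k\ge1$, $d_h<(k+1)(m-3)$ and $T\ge0$,
\[
\tau_\varepsilon(d_h,T)\ge
\begin{cases}
(1-\eta)\,\mu^{-1}\log^{(k)}T-C, & \gamma=\mu,\\
(1-\eta)^k(1-\mu/\gamma)^k\,T-C, & \gamma>\mu .
\end{cases}
\]
These bounds remain true if the maps $D\circ F^n$ in \eqref{eq:latent} are replaced by arbitrary maps $D_n:\R^{d_h}\to H$.
\end{enumerate}
\end{theorem}

On an infinite horizon the same systems rule out tracking altogether, even with no rate and no uniformity in the initial condition.

\begin{theorem}[No finite-dimensional asymptotic phase]\label{thm:phase}
The system in Theorem~\ref{thm:lower} can be chosen so that, for every $d_h$ and every continuous $E:K\to\R^{d_h}$, there are $u,u'\in K$ with
\[
E(u)=E(u'),\qquad \limsup_{n\to\infty}\|S(t_n)u-S(t_n)u'\|_H\ge2 .
\]
In particular, no inertial manifold of this system, of any finite dimension, has a continuous asymptotic phase map.
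\end{theorem}

Appendix~B contains both proofs. Theorem~\ref{thm:phase} marks the limit of the universal approximation theorem of \cite{XR}. If $\gamma<\mu$ is weakened to $\gamma\le\mu$, the decomposition that it approximates may not exist, and passing to a larger manifold does not restore it.

\subsection{Consequences for IMNO}

The inequality $km+1<(k+1)(m-3)$ is equivalent to $m\ge3k+5$. In this range Theorems~\ref{thm:upper} and~\ref{thm:lower} match, which gives Table~\ref{tab}. We record two consequences at the threshold.

\begin{corollary}\label{cor}
Consider a system from Theorem~\ref{thm:lower} with $\gamma=\mu$, and fix $\varepsilon\in(0,1)$.
\begin{enumerate}
\item If $m\ge11$, there is $C$ such that for all $T\ge e^e$,
\[
\frac{1-\eta}{\mu}\log\log T-C\le\tau_\varepsilon(2m+1,T)\le\frac1\mu\log\log T+C .
\]
\item Fix a sufficiently large $\tau_0$, and let $d(T)$ be the least $d_h$ with $\tau_\varepsilon(d_h,T)\le\tau_0$. There is $C$ such that for all $T$,
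\[
(m-3)\log^*T-C\le d(T)\le m\log^*T+1 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Part 1 is the case $k=2$. For the upper bound in part 2, take $k=\log^*T$ in Theorem~\ref{thm:upper}. For the lower bound, apply Theorem~\ref{thm:lower} with $k=\max\{1,\lfloor d(T)/(m-3)\rfloor\}$. It shows that $\log^{(k)}T$ is bounded independently of $T$, so $\log^*T\le k+O(1)$.
\end{proof}

\begin{remark}[Re-encoding]
Suppose the latent state is re-encoded at $r$ prescribed steps, by continuous encoders, from fields that depend continuously on $u$. These may be the predicted fields or the true ones. Every $u^M_n$ is then a function of the $r+1$ codes, so Theorem~\ref{thm:lower} applies with $(r+1)d_h$ in place of $d_h$. A bounded number of re-encodings cannot give a bounded transient.
\end{remark}

\begin{remark}[The shift-equivariant variant]
The variant IMNO-SE \cite[Section~4]{XR} shifts the input so that its first Fourier coefficient is positive. The first real component of every initial condition in our proof is a positive multiple of $\cos x$. With this component as reference, the alignment is the identity and the initial phase is zero. Theorem~\ref{thm:lower} therefore applies to IMNO-SE with the same $d_h$.
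\end{remark}

\begin{remark}[Scope]
The lower bounds concern uniform error and purpose-built equations. They make no claim about average error or about the benchmark equations of \cite{XR}. The upper bounds use the nonlinear encoder of the theorem in \cite{XR}, not the linear one of its experiments, and they do not bound the size of the networks.
\end{remark}

\section{A Shift-Equivariant Extremal System}\label{sec:system}

Throughout this section $0<\mu\le\gamma$ and $q=m-3\ge1$.

\subsection{The equations}

The unknowns are a \emph{clock} $y\in\mathbb C\times\R\cong\R^3$ and, for $l=1,\dots,q$, a \emph{memory} $w_l=(w_l^1,w_l^2)\in\mathbb C^2$ and an \emph{amplifier} $z_l\in\R$. Let $J(y_1,y_2)=(\ii y_1,0)$, so that $e^{\varphi J}$ is a rotation of $\R^3$. The system is
\begin{align}
\partial_ty&=\nu(\partial_x-J)^2y+Y(y),\label{eq:y}\\
\partial_tw_l&=\kappa\bigl(\partial_x+\mathcal A(y)\bigr)^2w_l+\mathcal B(y)w_l-\mu w_l,\label{eq:w}\\
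\partial_tz_l&=\nu\,\partial_x^2z_l-\gamma z_l+\Lambda\chi(y)\tanh z_l+b(y)\operatorname{Re}w_l^1 .\label{eq:z}
\end{align}
Expanding the squares puts it in the form \eqref{eq:rda}. The coefficients will be smooth and will satisfy:
\begin{itemize}
\item[(H1)] $Y$ commutes with the rotations $e^{\varphi J}$, $\Lip Y\le\gamma/2$, and $Y(y)=-c_*y$ for large $|y|$, with $c_*>0$;
\item[(H2)] $\mathcal A$ and $\mathcal B$ are compactly supported, with skew-Hermitian $2\times2$ matrices as values;
\item[(H3)] $b$ and $\chi$ are compactly supported, invariant under $e^{\varphi J}$, and take values in $[0,1]$;
\item[(H4)] $\kappa,\Lambda>0$ and $\nu\ge\Lambda+2\gamma$.
\end{itemize}
By Lemma~\ref{lem:im} below, these properties imply that
\begin{equation}\label{eq:M}
\M=\{(y,w,z):\ y=e^{xJ}\bar y,\ w=0,\ z=\bar z\ \text{ with }\bar y\in\R^3,\ \bar z\in\R^q\}
\end{equation}
is a $(\mu,\gamma)$-inertial manifold of dimension $m$.

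Informally, the system runs in cycles. In cycle $j$, the $j$th Fourier coefficient of the initial memory is moved to frequency zero, accumulated in $z_l$, and amplified to size one. The memory is of size about $e^{-\mu t}$. If the previous cycle ended at time $s$, what is left of it in $z_l$ is of size $e^{-\gamma(t-s)}$. The new signal therefore prevails once
\[
\int_s^te^{(\gamma-\mu)t'}\,dt'\gtrsim e^{\gamma s}.
\]
For $\gamma<\mu$ and large $s$ this never happens. For $\gamma>\mu$ it happens at $t\approx s/(1-\mu/\gamma)$, and for $\gamma=\mu$ at $t\approx e^{\mu s}$. The clock is built to wait just this long.

\subsection{The clock}

For $\delta\in(0,1)$ put $\lambda=1+\delta$ and
\begin{equation}\label{eq:Phi}
\begin{aligned}
\Phi(R)&=e^{\beta R}, &\beta&=\lambda^7(\mu+4\delta), &&\text{if }\gamma=\mu,\\
\Phi(R)&=\beta R, &\beta&=\lambda^7(\gamma+4\delta)/(\gamma-\mu), &&\text{if }\gamma>\mu .
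\end{aligned}
\end{equation}
The constants $\delta,\kappa,\Lambda,\nu$ and a large integer $p_0$ are fixed in Section~B.1. In particular, $\Phi(R)\ge\lambda^7R$ for $R\ge\lambda^{p_0}$.

Choose a smooth nondecreasing $\vartheta:\R\to[0,1]$ with $\vartheta(i)=i/7$ for $i=0,\dots,7$. Each integer $p\ge p_0$ determines a \emph{schedule}
\begin{equation}\label{eq:schedule}
R_0=\lambda^p,\qquad R_{j+1}=\Phi(R_j),\qquad
\theta_p(t)=\sum_{j\ge0}\vartheta\bigl(\log_\lambda(t/R_j)\bigr),
\end{equation}
with $\theta_p(t)=0$ for $t\le0$. We suppress the dependence of $R_j$ on $p$. The function $\theta_p$ is smooth and nondecreasing, and $\theta_p(\lambda^iR_j)=j+i/7$ for $i=0,\dots,7$.

A single smooth vector field runs all these schedules. Lemma~\ref{lem:clock} provides $\rho,\omega\in C^\infty(\R)$, supported in $[0,1/4]$, such that
\begin{equation}\label{eq:clock}
\dot r=\rho(r),\qquad\dot\theta=\omega(r)
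\end{equation}
has a solution $(r_p(t),\theta_p(t))$ with $0<r_p\le1/4$ for each $p\ge p_0$. Having all schedules available is what gives a lower bound at every horizon.

We place \eqref{eq:clock} in $\R^3$ through the toroidal coordinates
\[
y=\bigl((2+(1+r)\cos2\pi\theta)\,e^{\ii\varphi},\ (1+r)\sin2\pi\theta\bigr),
\qquad (r,\theta,\varphi)\in(-1,1)\times\R/\mathbb Z\times\T .
\]
They parameterize an open set $U\subset\{|y|<4\}$, on which the rotations act by translating $\varphi$. Let $\zeta:\R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and zero outside $[-2,2]$. Define
\[
Y(y)=\rho(r)\,\partial_r+\omega(r)\,\partial_\theta-c_*\bigl(1-\zeta(|y|/4)\bigr)y ,
\]
with the first two terms extended by zero outside $U$. The last term vanishes on $U$. By Lemma~\ref{lem:clock}, the $C^1$ norms of $\rho$ and $\omega$ tend to zero as $p_0\to\infty$. Hence (H1) holds for small $c_*$ and large $p_0$.

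\subsection{The coupling coefficients}

Choose smooth $1$-periodic functions $b,\chi:\R\to[0,1]$ and a smooth nondecreasing $a:\R\to\R$ such that
\[
\begin{gathered}
b(0)=1,\qquad b=0\text{ on }[\tfrac17,\tfrac67],\qquad
\chi=0\text{ on }[-\tfrac17,\tfrac27],\qquad \chi=1\text{ on }[\tfrac37,\tfrac57],\\
a=0\text{ on }[-\tfrac17,\tfrac17],\qquad a(\theta+1)=a(\theta)+1 .
\end{gathered}
\]
Let $\sigma=\diag(1,-1)$, and let $O_s$ be the $2\times2$ rotation matrix with angle $\pi s/2$. The rotation homotopy from the Whitehead lemma,
\[
\Gamma(s,\varphi)=\diag(e^{-\ii\varphi},1)\,O_s\diag(e^{\ii\varphi},1)\,O_s^{-1},
\]
is unitary, with $\Gamma(0,\varphi)=I$ and $\Gamma(1,\varphi)=e^{-\ii\varphi\sigma}$. For $j\in\mathbb Z$ and $\theta\in[j,j+1]$ set
\[
G(\theta,\varphi)=\Gamma(a(\theta)-j,\varphi)\,e^{-\ii j\varphi\sigma}.
\]
Then
\begin{equation}\label{eq:G}
G(\theta,\varphi)=e^{-\ii j\varphi\sigma}\ \text{ for }|\theta-j|\le\tfrac17,
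\qquad G(\theta+1,\varphi)=G(\theta,\varphi)\,e^{-\ii\varphi\sigma}.
\end{equation}
In particular $G$ is smooth on $\R\times\T$. On $U$ define
\begin{equation}\label{eq:AB}
\begin{aligned}
\mathcal A(y)&=-\zeta(4r)\bigl(\partial_\varphi G\,G^{-1}+\ii a(\theta)\,G\sigma G^{-1}\bigr),
&\qquad \mathcal B(y)&=\omega(r)\,\partial_\theta G\,G^{-1},\\
b(y)&=\zeta(4r)\,b(\theta), &\chi(y)&=\zeta(4r)\,\chi(\theta),
\end{aligned}
\end{equation}
and extend these by zero.

Although $G$ and $a$ are not periodic in $\theta$, the coefficients are. Indeed, replacing $\theta$ by $\theta+1$ leaves $G\sigma G^{-1}$ and $\partial_\theta G\,G^{-1}$ unchanged. It adds $-\ii G\sigma G^{-1}$ to $\partial_\varphi G\,G^{-1}$, and this cancels the increase of $a$ by $1$. Since $G$ is unitary, (H2) holds, and (H3) is immediate.

\section{Conclusion}

An inertial manifold alone does not allow the residual of IMNO to be dropped after a fixed transient. In the worst case the strict inequality $\gamma<\mu$ is needed. At $\gamma=\mu$ the loss is real but very small, and $m\log^*T+1$ latent variables always repair it. For $\gamma>\mu$, a model of fixed latent dimension may need its residual for a fixed fraction of the whole rollout.

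The upper and lower bounds differ by the three dimensions that the clock occupies. We do not know whether this overhead is necessary, or what the worst case is for $m\le3$. It would also be interesting to know whether the iterated-logarithm law can occur with a real-analytic nonlinearity, since our clock uses flat functions.

\newpage
\section*{Appendix}

\subsection*{A. Proof of the Upper Bounds}

\subsubsection*{A.1 Basic settings and properties}

We work under the assumptions of Theorem~\ref{thm:upper}. Constants may depend on the PDE, $\M$, $K$, $\Delta t$ and $\varepsilon$, but not on $k$, $T$ or any time index.

Let $\iota(h)=h+\phi(h)$ and $\pi=\iota\circ P$. Since $\pi$ is Lipschitz and fixes $\M$ pointwise,
\begin{equation}\label{eq:retract}
\|u-\pi(u)\|_H\le(1+\Lip\pi)\dist(u,\M).
\end{equation}
By conditions 2 and 4 of Definition~\ref{def:im}, the map $g=\mathcal G|_\M$ is a bijection of $\M$ with $\Lip(g^{-n})\le Ce^{\gamma t_n}$. For $N\ge0$ define the continuous map
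\[
\Pi_N=g^{-N}\circ\pi\circ\mathcal G^N:K\to\M .
\]
It plays the role of the asymptotic phase on a finite horizon.

\subsubsection*{A.2 Preliminary lemmas}

\begin{lemma}[Tracking on a finite window]\label{lem:track}
For $u\in K$ and $0\le n\le N$,
\[
\|g^n(\Pi_Nu)-S(t_n)u\|_H\le Ce^{-\mu t_n}\sum_{i=0}^{N-n}e^{(\gamma-\mu)t_i}.
\]
\end{lemma}

\begin{proof}
Put $u_n=S(t_n)u$ and $v_n=\pi(u_n)$. By \eqref{eq:retract}, $\|u_n-v_n\|_H\le Ce^{-\mu t_n}$. All these points lie in one bounded set, on which $\mathcal G$ is Lipschitz. Hence
\[
\|v_{j+1}-g(v_j)\|_H\le\|v_{j+1}-u_{j+1}\|_H+\|\mathcal G(u_j)-\mathcal G(v_j)\|_H\le Ce^{-\mu t_j}.
\]
Now write
\[
g^n(\Pi_Nu)-v_n=\sum_{j=n}^{N-1}\Bigl(g^{n-j-1}(v_{j+1})-g^{n-j-1}(g(v_j))\Bigr).
\]
The $j$th term has norm at most $Ce^{\gamma(t_j-t_n)}e^{-\mu t_j}=Ce^{-\mu t_n}e^{(\gamma-\mu)t_{j-n}}$. Summing and adding $\|v_n-u_n\|_H$ gives the claim.
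\end{proof}

\begin{lemma}[Realization by networks]\label{lem:net}
Let $(E,F,D)$ be a latent model with $F$ and $D$ continuous, and let $N\ge0$. There is an IMNO manifold branch of the same dimension whose output is within $\varepsilon/2$ of $D(F^n(E(u)))$ for all $u\in K$ and $n\le N$.
\end{lemma}

\begin{proof}
By \cite[Lemmas~4 and~5]{XR}, IMNO encoders are dense in $C(K;\R^{d_h})$, and IMNO decoders are dense in $C(X;H)$ for each compact $X\subset\R^{d_h}$. Let $X$ be the closed $1$-neighborhood of $\bigcup_{n\le N}F^n(E(K))$. Given $\alpha>0$, choose networks that approximate $E$ on $K$, and $F$ and $D$ on $X$, to within $\alpha$. For $F$ this means approximating $(F(h)-h)/\Delta t$ by an MLP.

Let $\varpi$ be a common modulus of continuity of $F$ and $D$ on $X$, and let $e_n$ be the supremum over $K$ of the latent error at step $n$. Then $e_0\le\alpha$. If $n\le N$ and $e_n\le1$, both $e_{n+1}$ and the output error at step $n$ are at most $\alpha+\varpi(e_n)$. By induction, all these errors tend to zero with $\alpha$.
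\end{proof}

\subsubsection*{A.3 Main Proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Step 1: One window.}
In the cases $\gamma<\mu$, $\gamma=\mu$ and $\gamma>\mu$, the bound in Lemma~\ref{lem:track} is at most
\[
Ce^{-\mu t_n},\qquad C\max\{1,t_N\}\,e^{-\mu t_n},\qquad Ce^{(\gamma-\mu)t_N-\gamma t_n},
\]
respectively. Define accordingly
\[
\psi(t)=C_0,\qquad \psi(t)=\mu^{-1}\log_+t+C_0,\qquad \psi(t)=(1-\mu/\gamma)\,t+C_0 .
\]
The function $\psi$ is nondecreasing, and for $C_0$ large enough
\begin{equation}\label{eq:window}
\|g^n(\Pi_Nu)-S(t_n)u\|_H\le\varepsilon/2\qquad\text{whenever }u\in K,\ \ \psi(t_N)\le t_n\le t_N .
\end{equation}

\medskip\noindent\textbf{Step 2: Joining $k$ windows.}
Put $T_0=T$, $T_i=\psi(T_{i-1})$ and $N_i=\lfloor T_{i-1}/\Delta t\rfloor$ for $1\le i\le k$. For $t_n\in[T_k,T]$, let $i(n)$ be the least $i\ge1$ with $T_i\le t_n$. For $i=i(n)$ we have $t_n\le T_{i-1}$, and so $\psi(t_{N_i})\le T_i\le t_n\le t_{N_i}$. Choose continuous $\chi_1,\dots,\chi_k:\R\to[0,1]$ such that, for these finitely many $n$, $\chi_i(n)$ equals $1$ if $i=i(n)$ and $0$ otherwise.

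Identify $PH$ with $\R^m$, put $F_0=P\circ g\circ\iota$, and define
\begin{align*}
E(u)&=(P\Pi_{N_1}u,\dots,P\Pi_{N_k}u,\,0),\\
F(h_1,\dots,h_k,s)&=(F_0(h_1),\dots,F_0(h_k),\,s+1),\\
D(h_1,\dots,h_k,s)&=\textstyle\sum_i\chi_i(s)\,\iota(h_i).
\end{align*}
For $t_n\in[T_k,T]$ we get $D(F^n(E(u)))=g^n(\Pi_{N_{i(n)}}u)$. By \eqref{eq:window} and Lemma~\ref{lem:net}, some IMNO manifold branch of dimension $km+1$ is $\varepsilon$-accurate on $[T_k,T]$.

\medskip\noindent\textbf{Step 3: Estimating $T_k$.}
If $\gamma<\mu$, then $T_k=C_0$. If $\gamma>\mu$, a geometric sum gives $T_k\le(1-\mu/\gamma)^kT+C_0\gamma/\mu$. If $\gamma=\mu$, choose $C$ with $C\ge C_0+\mu^{-1}\log_+(\mu^{-1}+C)$. For $x\ge0$ we have $\mu^{-1}x+C\le(\mu^{-1}+C)\max\{1,x\}$, and therefore
\[
\psi(\mu^{-1}x+C)\le\mu^{-1}\log_+x+C .
\]
Since $T_1\le\mu^{-1}\log_+T+C$, induction gives $T_k\le\mu^{-1}\log^{(k)}T+C$.
\end{proof}

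\subsection*{B. Proof of the Lower Bounds}

Section~B.1 fixes the constants. Section~B.2 verifies the inertial manifold, builds the clock, and solves the system for special initial data. Section~B.3 proves Theorems~\ref{thm:lower} and~\ref{thm:phase}.

\subsubsection*{B.1 Basic settings and properties}

First choose $\delta\in(0,1)$ so small that the number $\beta$ in \eqref{eq:Phi} satisfies
\begin{equation}\label{eq:delta}
\frac1\beta\ge\frac{1-\eta}{\mu}\quad\text{if }\gamma=\mu,
\qquad
\frac1{\lambda^5\beta}\ge(1-\eta)\Bigl(1-\frac\mu\gamma\Bigr)\quad\text{if }\gamma>\mu .
\end{equation}
Next put $C_\lambda=\lambda^6\sum_{i\ge1}i^2\lambda^{-7(i-1)}$ and
\[
\kappa=\frac{\delta}{C_\lambda},\qquad
\Lambda=2\gamma+\frac{2(\gamma+1)}\delta,\qquad
\nu=\max\Bigl\{\Lambda+2\gamma,\ \frac{\gamma\lambda^2+1}\delta\Bigr\},\qquad
Z=\frac{\Lambda+1}\gamma .
\]
Then (H4) holds and $Z\ge2$. To each schedule we attach the amplitudes
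\[
c_0=1/R_0,\qquad c_j=e^{-\delta R_{j-1}}\quad(j\ge1).
\]
Finally, take $p_0$ so large that Lemma~\ref{lem:clock} applies, that (H1) holds, and that for all $R\ge\lambda^{p_0}$ and all $p\ge p_0$,
\begin{gather}
\Phi(R)\ge\lambda^7R,\qquad
\int_{\lambda^7R}^{\Phi(R)}e^{(\gamma-\mu)t}\,dt\ge e^{(\gamma+3\delta)\lambda^7R},\label{eq:wait}\\
\delta R\ge\Delta t,\qquad e^{\delta R}\ge8Z,\qquad q\sum_{j\ge0}(1+j^2)c_j\le1 .\label{eq:large}
\end{gather}
This is possible. With $s=\lambda^7R$, the integral equals $e^{(\gamma+4\delta)s}-s$ if $\gamma=\mu$, and $(e^{(\gamma+4\delta)s}-e^{(\gamma-\mu)s})/(\gamma-\mu)$ if $\gamma>\mu$. The sum in \eqref{eq:large} tends to zero as $p\to\infty$, because $R_j\ge\lambda^{p+7j}$.

Set $R_{-1}=0$. By \eqref{eq:schedule}, the following hold along $\theta=\theta_p(t)$ for each $j\ge0$:
\begin{equation}\label{eq:phases}
\begin{aligned}
&|\theta-j|\le\tfrac17\text{ and }a=j &&\text{for }t\in[\lambda^6R_{j-1},\lambda R_j],\\
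&b=1 &&\text{for }t\in[\lambda^7R_{j-1},R_j],\\
&b=0 &&\text{for }t\in[\lambda R_j,\lambda^6R_j],\\
&\chi=0 &&\text{for }t\in[\lambda^6R_{j-1},\lambda^2R_j],\\
&\chi=1 &&\text{for }t\in[\lambda^3R_j,\lambda^5R_j].
\end{aligned}
\end{equation}
We call $W_j=[\lambda^4R_j,\lambda^5R_j]$ the $j$th \emph{window}. By \eqref{eq:large} it contains a grid time $t_n$. Below, $\|\cdot\|$ is the $L^2$ norm for the normalized measure on $\T$.

\subsubsection*{B.2 Preliminary lemmas}

The first lemma must give the rates $\mu$ and $\gamma$ exactly, since at the threshold there is no room for a loss.

\begin{lemma}[The inertial manifold]\label{lem:im}
Under \textup{(H1)--(H4)}, the system \eqref{eq:y}--\eqref{eq:z} is dissipative on $H^1$, and \eqref{eq:M} is a $(\mu,\gamma)$-inertial manifold of dimension $m$.
\end{lemma}

\begin{proof}
The lower-order terms define a map $H^1\to L^2$ that is Lipschitz on bounded sets. By standard semilinear theory \cite[Chapter~3]{Hen}, there is a unique local solution, it is smooth for $t>0$, and it continues while its $H^1$ norm is bounded. Solutions that stay in a bounded set depend in a Lipschitz way on their data over bounded time intervals. Fix a bounded set $B\subset H^1$ of initial data and drop the index $l$.

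\medskip\noindent\textbf{Step 1: The clock.}
By (H1), $\tilde y=e^{-xJ}y$ solves $\tilde y_t=\nu\tilde y_{xx}+Y(\tilde y)$. Using $\|\tilde y_{xx}\|\ge\|\tilde y_x\|$, we get
\[
\tfrac12\tfrac{d}{dt}\|\tilde y\|^2\le C-c_*\|\tilde y\|^2,\qquad
\tfrac12\tfrac{d}{dt}\|\tilde y_x\|^2\le-(\nu-\gamma/2)\|\tilde y_x\|^2 .
\]
Hence $\|y\|_{H^1}\le C_B$ and $\|\tilde y_x\|\le C_Be^{-\mu t}$.

\medskip\noindent\textbf{Step 2: The memory.}
By (H2), both $\partial_x+\mathcal A(y)$ and $\mathcal B(y)$ are skew-symmetric on $L^2$. Thus
\[
\tfrac12\tfrac{d}{dt}\|w\|^2=-\kappa\|(\partial_x+\mathcal A(y))w\|^2-\mu\|w\|^2,
\]
and $\|w\|\le C_Be^{-\mu t}$. Step~1 and the embedding $H^1\subset L^\infty$ give $\|w_t-\kappa w_{xx}\|\le C_B\|w\|_{H^1}$. Testing with $-w_{xx}$, and using $\|w_x\|^2\le\|w\|\,\|w_{xx}\|$ and Young's inequality, we find
\[
\tfrac12\tfrac{d}{dt}\|w_x\|^2\le-\tfrac\kappa2\|w_{xx}\|^2+C_B\|w\|_{H^1}^2\le-2\mu\|w_x\|^2+C_B\|w\|^2 .
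\]
Hence $\|w\|_{H^1}\le C_Be^{-\mu t}$.

\medskip\noindent\textbf{Step 3: The amplifier.}
By (H3), $b(y)=b(\tilde y)$ and $\chi(y)=\chi(\tilde y)$. Steps 1 and 2 then give
\begin{align*}
\tfrac12\tfrac{d}{dt}\|z\|^2&\le-\gamma\|z\|^2+(\Lambda+\|w\|)\|z\|,\\
\tfrac12\tfrac{d}{dt}\|z_x\|^2&\le-(\nu+\gamma-\Lambda)\|z_x\|^2+C_Be^{-\mu t}\|z_x\| .
\end{align*}
Since $\nu+\gamma-\Lambda>\mu$, we obtain $\|z_x\|\le C_Be^{-\mu t}$.

The estimates of Steps 1--3 give global existence, bounded orbits and a bounded absorbing set. Comparing $\tilde y$ and $z$ with their means, we also get
\[
\dist(S(t)u,\M)\le C\bigl(\|\tilde y_x\|+\|w\|_{H^1}+\|z_x\|\bigr)\le C_Be^{-\mu t}.
\]

\medskip\noindent\textbf{Step 4: The flow on $\M$.}
The space $\M$ is the graph of $\phi=0$ over itself. On it the system reduces to
\[
\dot{\bar y}=Y(\bar y),\qquad \dot{\bar z}_l=-\gamma\bar z_l+\Lambda\chi(\bar y)\tanh\bar z_l .
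\]
This vector field is globally Lipschitz, so $S(t)\M=\M$. Run two of its solutions backward for a time $s$, and let $d_y(s)$ and $d_l(s)$ be the distances between their $\bar y$ and $\bar z_l$ components. By (H1), $d_y(s)\le e^{\gamma s/2}d_y(0)$. Since $\chi\ge0$ and $\tanh$ is increasing and bounded, $d_l'\le\gamma d_l+Cd_y$ almost everywhere. Therefore
\[
d_l(s)\le e^{\gamma s}\Bigl(d_l(0)+Cd_y(0)\int_0^\infty e^{-\gamma s'/2}\,ds'\Bigr).
\]
All norms on $\M$ are equivalent, so condition 4 of Definition~\ref{def:im} follows.
\end{proof}

\begin{lemma}[One clock for all schedules]\label{lem:clock}
For each sufficiently large $p_0$ there are $\rho,\omega\in C^\infty(\R)$, supported in $[0,1/4]$, such that for each $p\ge p_0$ the system \eqref{eq:clock} has a solution $(r_p(t),\theta_p(t))$, $t\ge0$, with $0<r_p\le1/4$ and $\theta_p$ given by \eqref{eq:schedule}. The $C^1$ norms of $\rho$ and $\omega$ tend to zero as $p_0\to\infty$.
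\end{lemma}

\begin{proof}
In this proof the constants $C_i$ depend only on $i$, $\lambda$, $\vartheta$ and $\zeta$. The $j$th term of $\theta_p$ varies only on $[R_j,\lambda^7R_j]$, and these intervals have disjoint interiors. Hence $|\theta_p^{(i)}(t)|\le C_it^{-i}$ for $i\ge1$ and $t>0$. For $s>0$ put
\[
\rho_p(s)=-s^2e^{-1/s}\,\zeta(sp\log\lambda),\qquad \omega_p(s)=\theta_p'(e^{1/s}-\lambda^p),
\]
and let both vanish for $s\le0$. They are supported in $[0,2/(p\log\lambda)]$, which lies in $[0,1/2]$ for large $p$. The function $s_p(t)=1/\log(t+\lambda^p)$ satisfies
\[
\dot s_p=\rho_p(s_p),\qquad \dot\theta_p=\omega_p(s_p)\qquad(t\ge0).
\]

On the support of $\omega_p$, the argument $t=e^{1/s}-\lambda^p$ is at least $\lambda^p$, so $t\ge e^{1/s}/2$. On the support of $\rho_p$, we have $p\log\lambda\le2/s$. The chain rule therefore gives, for $0<s\le2/(p\log\lambda)$,
\[
|\rho_p^{(i)}(s)|+|\omega_p^{(i)}(s)|\le C_is^{-2i}e^{-1/s}\le C_ie^{-1/(2s)}\le C_i\lambda^{-p/4}.
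\]
In particular $\rho_p$ and $\omega_p$ are smooth at $s=0$.

We now give the $p$th schedule its own interval $[\frac1{p+1},\frac1p]$, of length $\ell_p=\frac1{p(p+1)}$. Set
\[
\rho(r)=\sum_{p\ge p_0}\ell_p\,\rho_p\Bigl(\frac{r-1/(p+1)}{\ell_p}\Bigr),\qquad
\omega(r)=\sum_{p\ge p_0}\omega_p\Bigl(\frac{r-1/(p+1)}{\ell_p}\Bigr).
\]
The terms have disjoint supports in $[0,1/p_0]$. The $p$th term has $C^i$ norm at most $C_i\ell_p^{-i}\lambda^{-p/4}$, which is summable in $p$ for every $i$. So $\rho$ and $\omega$ are smooth, and their $C^1$ norms tend to zero as $p_0\to\infty$. The required solution has $r_p=1/(p+1)+\ell_ps_p$.
\end{proof}

We next solve the system for special data. Given $p\ge p_0$ and an array $\xi=(\xi_{l,j})_{1\le l\le q,\,j\ge0}$ with entries in $[-1,1]$, let $u^{p,\xi}$ be the initial condition
\[
y=\bigl((3+r_p(0))e^{\ii x},0\bigr),\qquad
w_l=\Bigl(\sum_{j\ge0}\xi_{l,j}c_je^{\ii jx},\,0\Bigr),\qquad z_l=0 .
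\]
Here $\|y\|_{H^2}\le7$, and $\|w\|_{H^2}\le1$ by \eqref{eq:large}. So $u^{p,\xi}\in K$.

\begin{lemma}[Transport of Fourier modes]\label{lem:memory}
For the solution starting from $u^{p,\xi}$, the clock $y(t,x)$ has toroidal coordinates $(r_p(t),\theta_p(t),x)$, and $|w_l|\le1$ everywhere. For $t\in[\lambda^6R_{j-1},\lambda R_j]$, the spatial mean of $w_l^1$ equals
\[
\xi_{l,j}\,c_j\,e^{-\kappa I_j}e^{-\mu t},
\]
where $I_j$ is a constant with $0\le\kappa I_j\le\delta R_{j-1}$.
\end{lemma}

\begin{proof}
The function $\tilde y=e^{-xJ}y$ is initially constant in $x$. It therefore follows the flow of $Y$, which proves the first claim. In particular $\zeta(4r)=1$ along the solution.

Write $a(t)=a(\theta_p(t))$ and $w_l=G(\theta_p(t),x)\,v$. By \eqref{eq:AB} and \eqref{eq:clock},
\[
(\partial_x+\mathcal A)(Gv)=G\,(\partial_x-\ii a\sigma)v,\qquad
(\partial_t-\mathcal B)(Gv)=G\,\partial_tv .
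\]
So \eqref{eq:w} becomes $\partial_tv=\kappa(\partial_x-\ii a(t)\sigma)^2v-\mu v$, with $v(0)=w_l(0)$. Its solution is $v=(v^1,0)$, where
\[
v^1(t,x)=e^{-\mu t}\sum_{j\ge0}\xi_{l,j}c_j\exp\Bigl(-\kappa\int_0^t(j-a(t'))^2dt'\Bigr)e^{\ii jx}.
\]
Thus $|w_l|=|v^1|\le1$.

For $t\in[\lambda^6R_{j-1},\lambda R_j]$, \eqref{eq:G} and \eqref{eq:phases} give $a(t)=j$ and $w_l^1=e^{-\ii jx}v^1$. This proves the formula for the mean, with $I_j=\int_0^{\lambda^6R_{j-1}}(j-a)^2dt$. For $0\le i<j$ we have $i\le a\le j$ on $[\lambda^6R_{i-1},\lambda^6R_i]$, and $R_i\le\lambda^{-7(j-1-i)}R_{j-1}$. Hence
\[
I_j\le\sum_{i=0}^{j-1}(j-i)^2\lambda^6R_i\le C_\lambda R_{j-1},
\]
and the choice of $\kappa$ completes the proof.
\end{proof}

The last lemma shows that each entry of $\xi$ can be read in its own window, whatever the other entries are.

\begin{lemma}[Reading one coordinate]\label{lem:read}
If $\xi_{l,j}=\pm1$, the solution starting from $u^{p,\xi}$ satisfies $\pm z_l(t,x)\ge1$ for all $t\in W_j$ and $x\in\T$.
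\end{lemma}

\begin{proof}
The system is invariant under $(w_l,z_l)\mapsto(-w_l,-z_l)$, so we may assume $\xi_{l,j}=1$. Write $z=z_l$, and let $\bar z$ be its spatial mean. By Lemma~\ref{lem:memory}, the coefficients $b$ and $\chi$ in \eqref{eq:z} depend only on $t$ and obey \eqref{eq:phases}. The last two terms of \eqref{eq:z} together have size at most $\Lambda+1$. So the maximum principle gives $|z|\le Z$ at all times.

\medskip\noindent\textbf{Step 1: The mean becomes positive.}
Put $s=\lambda^7R_{j-1}$ and $t_*=\lambda^2R_j$. On $[s,t_*]$ we have $\chi=0$, and the formula of Lemma~\ref{lem:memory} holds wherever $b\ne0$. Averaging \eqref{eq:z} and integrating in time gives
\[
e^{\gamma t_*}\bar z(t_*)=e^{\gamma s}\bar z(s)+c_je^{-\kappa I_j}\int_s^{t_*}b\,e^{(\gamma-\mu)t}\,dt .
\]
Here $b\ge0$, and $b=1$ on $[s,R_j]$. If $j=0$, then $s=0$, $\bar z(0)=0$ and $I_0=0$, so the right side is at least $c_0R_0=1$. If $j\ge1$, then $c_je^{-\kappa I_j}\ge e^{-2\delta s}$. By \eqref{eq:wait} and \eqref{eq:large}, the right side is then at least
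\[
-Ze^{\gamma s}+e^{-2\delta s}e^{(\gamma+3\delta)s}=e^{\gamma s}(e^{\delta s}-Z)\ge1 .
\]
In both cases $\bar z(t_*)\ge e^{-\gamma t_*}$.

\medskip\noindent\textbf{Step 2: The profile becomes positive.}
The interval $[\lambda R_j,t_*]$ has length at least $\delta R_j$, and on it $z_t=\nu z_{xx}-\gamma z$. The choice of $\nu$ and \eqref{eq:large} give
\[
\alpha:=e^{-\nu\delta R_j}\le e^{-R_j}e^{-\gamma t_*}\le\frac{e^{-\gamma t_*}}{8Z}\le\frac12 .
\]
All Fourier coefficients of $z(\lambda R_j,\cdot)$ are bounded by $Z$. Hence
\[
\|z(t_*,\cdot)-\bar z(t_*)\|_{L^\infty}\le Z\sum_{i\ne0}\alpha^{i^2}\le4Z\alpha\le\tfrac12e^{-\gamma t_*},
\]
and $z(t_*,x)\ge\frac12e^{-\gamma t_*}$ for all $x$.

\medskip\noindent\textbf{Step 3: Amplification.}
On $[t_*,\lambda^5R_j]$ we have $b=0$. By the comparison principle, $z\ge\underline z$ there, where
\[
\dot{\underline z}=-\gamma\underline z+\Lambda\chi\tanh\underline z,\qquad \underline z(t_*)=\tfrac12e^{-\gamma t_*}.
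\]
The function $\underline z$ is positive, so $\underline z(\lambda^3R_j)\ge\frac12e^{-\gamma\lambda^3R_j}$. On $[\lambda^3R_j,\lambda^5R_j]$ we have $\chi=1$. Since $\tanh x\ge x/2$ on $[0,1]$, the choice of $\Lambda$ gives
\[
\dot{\underline z}\ge\frac{\gamma+1}{\delta}\,\underline z\qquad\text{whenever }\underline z\le1 .
\]
On this interval, then, $\underline z$ cannot fall below $1$ once it has reached $1$. If it stayed below $1$ throughout $[\lambda^3R_j,\lambda^4R_j]$, which has length $\delta\lambda^3R_j$, we would get $\underline z(\lambda^4R_j)\ge\frac12e^{\lambda^3R_j}>1$. This contradiction shows that $\underline z\ge1$ on $W_j$.
\end{proof}

\subsubsection*{B.3 Main Proof}

We use the Borsuk--Ulam theorem \cite[Corollary~2B.7]{Hat} in the following form. If $d_h<N$, every continuous map from the boundary of $[-1,1]^N$ to $\R^{d_h}$ takes the same value at some pair of points $\xi$ and $-\xi$.

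\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Part 1 follows from Lemma~\ref{lem:im}, since a shift in $x$ acts on \eqref{eq:M} by rotating $\bar y$. For part 2, let $d_h<(k+1)q$ and let $E:K\to\R^{d_h}$ be continuous. Suppose that $u^M_n=D_n\circ E$ is $\varepsilon$-accurate on $[\tau,T]$, with $\varepsilon<1$. Put $\bar\tau=\max\{\tau,\lambda^{p_0}\}$.

\medskip\noindent\textbf{Step 1: The interval cannot contain $k+1$ windows.}
We claim that
\begin{equation}\label{eq:key}
T<\lambda^5\,\Phi^k(\bar\tau),
\end{equation}
where $\Phi^k$ is the $k$-fold iterate. Suppose not, and choose $p\ge p_0$ with $\lambda^p\le\bar\tau<\lambda^{p+1}$. For this schedule $\lambda^4R_0>\tau$, and $\lambda^5R_k\le T$ because $\Phi$ is increasing. So $W_0,\dots,W_k\subset[\tau,T]$.

Consider the arrays $\xi$ with $\xi_{l,j}=0$ for $j>k$. They form a cube of dimension $(k+1)q>d_h$, on which $\xi\mapsto E(u^{p,\xi})$ is continuous. Hence $E(u^{p,\xi})=E(u^{p,-\xi})$ for some $\xi$ on the boundary of the cube. Choose $l$ and $j\le k$ with $|\xi_{l,j}|=1$, and a grid time $t_n\in W_j$. By Lemma~\ref{lem:read},
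\[
\|S(t_n)u^{p,\xi}-S(t_n)u^{p,-\xi}\|_H\ge2 .
\]
The model makes the same prediction for both initial conditions, so one of its two errors is at least $1$. This contradicts $\varepsilon<1$ and proves \eqref{eq:key}.

\medskip\noindent\textbf{Step 2: The case $\gamma>\mu$.}
Here \eqref{eq:key} gives $T<(\lambda^5\beta)^k\bar\tau$. By \eqref{eq:delta},
\[
\tau\ge\bar\tau-\lambda^{p_0}\ge(1-\eta)^k(1-\mu/\gamma)^k\,T-\lambda^{p_0}.
\]

\medskip\noindent\textbf{Step 3: The case $\gamma=\mu$.}
Choose $L\ge\lambda^5$ with $\beta+\log L\le L$. For $R\ge1$,
\[
\log\bigl(L\,\Phi(R)\bigr)=\beta R+\log L\le LR .
\]
Start from $T<L\,\Phi^k(\bar\tau)$ and apply this inequality $k-1$ times. This gives $\log^{(k-1)}T\le L\,\Phi(\bar\tau)$, where $\log^{(0)}T=T$. One more logarithm gives $\log^{(k)}T\le\beta\bar\tau+\log L$. By \eqref{eq:delta},
\[
\tau\ge\frac{1-\eta}{\mu}\log^{(k)}T-\frac{\log L}{\beta}-\lambda^{p_0}.
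\]
In both cases the additive constant is independent of $\varepsilon$, $k$, $d_h$ and $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
Take the same system and $p=p_0$, and choose $N$ with $Nq>d_h$. The arrays with $\xi_{l,j+N}=\xi_{l,j}$ for all $l,j$ form a cube of dimension $Nq$, on which $\xi\mapsto u^{p,\xi}$ is continuous. So $E(u^{p,\xi})=E(u^{p,-\xi})$ for some $\xi$ on its boundary. By periodicity, there is $l$ such that $|\xi_{l,j}|=1$ for infinitely many $j$. By Lemma~\ref{lem:read}, the two solutions are at distance at least $2$ throughout each of the corresponding windows. This proves the first claim.

Now suppose that $\Pi$ is a continuous asymptotic phase map into some finite-dimensional inertial manifold. The compact subset $\Pi(K)$ of that manifold admits a continuous injection $\jmath$ into a Euclidean space. Apply the first claim to $E=\jmath\circ\Pi$. The resulting $u$ and $u'$ have the same asymptotic phase, so $\|S(t)u-S(t)u'\|_H\to0$. This is a contradiction.
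\end{proof}

\end{document}
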